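\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dec}{dec}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}

\title{\textbf{From Exponential to Doubly Exponential Prior Mismatch\\ in Score-Based Diffusion Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Truong bounds the Kullback--Leibler error of a diffusion model with Lipschitz forward drift by a score error plus an ``irreducible'' mismatch between the terminal law and the prior. For the usual Ornstein--Uhlenbeck process this mismatch decays exponentially in the horizon $T$. We ask how small it can be for a drift chosen without knowledge of the data. In every dimension $d\ge2$, and for every Lipschitz constant $L$ larger than that of the Ornstein--Uhlenbeck drift, we construct a drift whose mismatch is at most $d\exp(-e^{cLT})$ for all data distributions on a cube at once, where $c>0$ is absolute. We also prove that no drift does better than $\exp(-Ce^{2LT})$, and that a doubly exponential lower bound holds for the generated distribution itself when the score is exact. The optimal horizon for accuracy $\delta$ is therefore $\Theta(\log\log(1/\delta))$. Both conditions are necessary: in dimension one, or at the Ornstein--Uhlenbeck Lipschitz constant, the rate is at best exponential. The construction uses three shear flows, tuned by Brouwer's theorem so that exponentially many correlations between input and output vanish exactly despite the noise.
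\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

A score-based diffusion model runs a forward process
\[
dX_t=f(X_t,t)\,dt+g(t)\,dW_t,\qquad X_0\sim\mu,
\]
and generates samples by reversing it from a Gaussian prior $\gamma$. Truong \cite{Truong} allows $f$ to be any drift that is Lipschitz in space, uniformly in time. Under further regularity conditions, the main theorem of \cite{Truong} gives
\[
\KL(\mu\|\mu_\theta)<\delta+\tfrac12g_{\max}^2\varepsilon,
\qquad \delta=\KL(p_T\|\gamma),
\]
for the law $\mu_\theta$ generated by a network with squared score error below $\varepsilon$. Universal approximation sends $\varepsilon$ to zero. The guarantee is then only as good as $\delta$, which \cite{Truong} calls irreducible and does not estimate.

We determine how far this term can be reduced within that class of drifts. Normalize $g\equiv\sqrt2$. The standard drift $f(x,t)=-x$ then has Lipschitz constant $1$ and gives $\delta$ of order $e^{-2T}$. Let $\delta^*(T)$ be the least mismatch that one $L$-Lipschitz drift can guarantee for all data distributions on $[-3,3]^d$. We prove that, for $d\ge2$, $L>1$ and large $T$,
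\[
\exp\bigl(-Ce^{2LT}\bigr)\le\delta^*(T)\le d\exp\bigl(-e^{cLT}\bigr).
\]
If $d=1$, if $L\le1$, or if the drift must be affine, no rate faster than exponential is possible.

The argument has two parts. For the upper bound, we expand space until the noise is relatively weak, apply three shears, and contract again. Gaussian smoothing at the two ends makes only polynomial correlations of degree at most $e^{O(T)}$ relevant. Approximate mixing makes these correlations exponentially small, which alone would gain nothing. We therefore give the shears one parameter for each correlation and use a fixed-point argument to make all of them zero.

For the lower bound, we show that the typical frequency of the difference of two forward densities grows at most like $e^{Lt}$. This limits how quickly the noise can erase the difference. An identity for the reverse kernel transfers the bound to the generated distribution.

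Section~2 reviews earlier work, and Sections~3 and~4 fix the setting. Section~5 contains the construction and Section~6 the lower-bound estimates. Section~7 combines them into the main theorem. Section~8 extends the construction to gradient drifts and lists what is not settled here.

\section{Related Work}

\paragraph{Error Bounds for Diffusion Models.}
The splitting of the error into score error and prior mismatch appears in \cite{Song,ChenChewi}. Convergence analyses such as \cite{ChenChewi,Benton} control the mismatch by the exponential convergence of the Ornstein--Uhlenbeck (OU) process. Schr\"odinger bridges \cite{DeBortoli} and stochastic interpolants \cite{Albergo} remove it, but with forward dynamics that depend on the data or are singular at the terminal time.

\paragraph{Choice of the Forward Process.}
The closest work is by Bre\v{s}ar and Mijatovi\'c \cite{BM}. For a broad class of ergodic time-homogeneous diffusions with at most linear drift, they show that data with a mode at distance $R$ require a horizon of order $\log R$. The OU process reaches accuracy $\delta$ in time of order $\log R+\log(1/\delta)$, so it is essentially optimal in $R$. Their lower bound does not grow as $\delta\to0$. Lovas and Nagy \cite{LN} consider superlinear drifts, which are not Lipschitz. Christie et al.\ \cite{CFIN} accelerate Langevin dynamics on the torus with alternating shears of large amplitude.

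\paragraph{Superexponential Dissipation.}
Doubly exponential lower bounds for advection--diffusion are due to Miles and Doering \cite{MD}, following Poon \cite{Poon}. Rowan \cite{Rowan} constructs incompressible flows on tori for which one particular solution decays superexponentially. The rate is doubly exponential for a bounded velocity and $e^{-t^2/C}$ for a Lipschitz one. See also \cite{KX} for bounded drifts. Doubly exponential decay is also known for linear flows on $\R^d$ with specially chosen data \cite[Section 1.1.2]{Rowan}, and in discrete time for toral automorphisms \cite{FI}, which are not generated by flows. None of these gives a Lipschitz drift in continuous time that works for all data.

\paragraph{Ideas Used from Elsewhere.}
Koehler, Mehta and Risteski \cite{KMR} prove universality of three coupling layers by storing several coordinates in the digits of one. Bailey and Telgarsky \cite{BT} turn one uniform variable into two with a sawtooth. Lemma~\ref{lem:shear} uses both devices. The comparison of Gaussian mixtures through matching moments is standard \cite{WY}. Exact cancellation of a small residual error also occurs in \cite{Rowan}, by a Newton scheme for a single solution. The last stage of our construction is a stochastic interpolant. Lemma~\ref{lem:bu} adapts the Dirichlet quotient method \cite{AN,Poon,MD} to compressible drifts.

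\paragraph{Our Contribution.}
The main new result is a Lipschitz drift that brings all bounded data to the Gaussian at a doubly exponential rate. We also identify exactly the pairs $(d,L)$ for which this is possible. Our lower bounds have dimension-free exponents and cover both the mismatch and the generated distribution.

\section{Background}

\subsection{Forward Diffusion Process}
We write $p_t$ for the law of $X_t$ and for its density, and $s=\nabla\log p_t$ for the score. In any dimension, $\gamma$ denotes the standard Gaussian law and its density. The letter $G$ denotes a standard Gaussian vector independent of the other variables in an expression. Total variation distance takes values in $[0,1]$. The norm of a signed measure $\nu$ is the total mass of $|\nu|$.

\subsection{Reverse-Time Diffusion}
The learned sampler starts from $\gamma$ and runs with drift $-f+g^2s_\theta$ and noise coefficient $g$, all evaluated at time $T-t$. Its output law is $\mu_\theta$. With the exact score, the output law is
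\[
\hat\mu=\int\operatorname{Law}(X_0\mid X_T=y)\,\gamma(dy).
\]
This is well defined because, for a Lipschitz drift and nondegenerate noise, $p_T$ is equivalent to Lebesgue measure. The same kernel sends $p_T$ to $\mu$. Data processing therefore gives $\KL(\mu\|\hat\mu)\le\KL(p_T\|\gamma)$.

\subsection{Problem Formulation}
The forward process is fixed before the data are seen. Let $\mathcal D$ be the set of probability measures on $[-3,3]^d$, and let $\mathcal F_L$ be the class of drifts in Assumption~\ref{ass:f} below. Define
\[
\delta^*(T)=\inf_{f\in\mathcal F_L}\sup_{\mu\in\mathcal D}\KL(p_T\|\gamma),
\qquad
\err^*(T)=\inf_{f\in\mathcal F_L}\sup_{\mu\in\mathcal D}\KL(\mu\|\hat\mu).
\]
Thus $\err^*(T)\le\delta^*(T)$. The drift may depend on $d$, $L$ and $T$.

\section{Assumptions}

\begin{assumption}[Lipschitz Drift]\label{ass:f}
The drift $f:\R^d\times[0,T]\to\R^d$ is Borel, with $|f(x,t)-f(y,t)|\le L|x-y|$ and $|f(0,t)|\le\sqrt d$.
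\end{assumption}

\begin{assumption}[Normalized Noise]
Unless stated otherwise, $g\equiv\sqrt2$. By a general schedule we mean any continuous $g:[0,T]\to(0,\infty)$.
\end{assumption}

\begin{example}[Variance-Preserving Diffusion Models]
The time change $t\mapsto\frac12\int_0^tg^2$ turns every variance-preserving model into the OU process $f(x,t)=-x$, $g\equiv\sqrt2$. So $L$ measures the Lipschitz constant in units of that of the usual drift.
\end{example}

For a fixed Brownian path, the map $X_{t'}\mapsto X_t$ and its inverse are $e^{L(t-t')}$-Lipschitz. This fact and Gr\"onwall's inequality give, for any schedule,
\begin{equation}\label{eq:basic}
\|p_t\|_\infty\le e^{dL(t-t')}\|p_{t'}\|_\infty,
\qquad
|X_T|\le e^{LT}\Bigl(|X_0|+\sqrt d\,T+\sup_{t\le T}\Bigl|\int_0^tg\,dW\Bigr|\Bigr).
\end{equation}
We also use the standard Girsanov inequality. Let $P$ be the law of a weak solution with drift $b$ and schedule $g$. Let $P'$ be the law of the solution with the same schedule and a Lipschitz drift $b'$ of linear growth. Then
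\begin{equation}\label{eq:girsanov}
\KL(P\|P')\le\KL(P_0\|P_0')+\frac12\E_P\int_0^Tg^{-2}|b-b'|^2\,dt .
\end{equation}
This follows by localization and needs no Novikov condition; see the argument in \cite{ChenChewi}.

\section{From Three Shears to Doubly Exponential Forgetting}\label{sec:upper}

In this section $L>1$, and $n\ge n_0(L)$ is a sufficiently large integer. The constants in $C$ and $O(\cdot)$ are absolute. Put
\[
m=8n^2,\qquad B=10m^3,\qquad N=B^7,\qquad K=N^5 .
\]
Let $I=[0,1]^2$, and let $\pi:\R^2\to I$ be the nearest-point projection. Let $\phi_\alpha$, $\alpha\in\{0,\dots,m\}^2$, be the orthonormal tensor Legendre polynomials on $I$, with $\phi_0=1$. They satisfy $|\phi_\alpha|\le2m+1$ on $I$, and Markov's polynomial inequality gives $|\partial_i\phi_\alpha|\le2m^2(2m+1)$. Hence $B$ bounds their number, their sup norms and their Lipschitz constants on $I$. Our parameter set is the cube
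\[
\mathcal W=\bigl\{(w_{\alpha\beta})_{\alpha,\ \beta\ne0}:\ |w_{\alpha\beta}|\le1/(2B^4)\bigr\}.
\]

We first prescribe the correlations approximately and without noise.

\begin{lemma}[Prescribed Correlations]\label{lem:shear}
For $w\in\mathcal W$ there are $CN^4$-Lipschitz functions $h_1,h_2,h_3:\R\to[0,N^2]$, continuous in $w$ in the sup norm, with the following property. Define $\Psi_w(x,y)=(x',y'')$ by
\[
y'=y+h_1(x),\qquad x'=x+h_2(y'),\qquad y''=y'+h_3(x').
\]
Then $\Psi_w(I)\subset[0,N^2+2N]^2$. For $Z$ uniform on $I$, every $\alpha$ and every $\beta\neq0$,
\[
\E\bigl[\phi_\alpha(Z)\,\phi_\beta\bigl(\pi(\Psi_w(Z)/N^2)\bigr)\bigr]=w_{\alpha\beta}+O(B^2/N).
\]
\end{lemma}

\begin{proof}
Let $\tau(v)=2\operatorname{dist}(v,\mathbb Z)$. If $\psi:I\to\R$ is continuous and $\Lambda$-Lipschitz in its first variable, and $j\ge1$ is an integer, then
\begin{equation}\label{eq:avg}
\Bigl|\int_0^1\psi(v,\tau(jv))\,dv-\int_I\psi\Bigr|\le\Lambda/j .
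\end{equation}
To see this, freeze the first variable at the midpoint of each interval $[i/j,(i+1)/j]$. On that interval $\tau(jv)$ is uniformly distributed on $[0,1]$.

Define
\[
k_w(z,z')=1+\sum_{\alpha,\ \beta\ne0}w_{\alpha\beta}\phi_\alpha(z)\phi_\beta(z'),
\qquad \Gamma(a)=(a,\tau(Na)).
\]
On $I\times I$ the function $k_w$ lies in $[\frac12,\frac32]$ and is $\frac12$-Lipschitz in each argument. Also $\int_Ik_w(z,z')\,dz'=1$, so \eqref{eq:avg} gives $\int_0^1k_w(z,\Gamma(a))\,da=1+O(1/N)$.

Let $q_w(z,\cdot)$ be the quantile function of the probability density on $[0,1]$ proportional to $a\mapsto k_w(z,\Gamma(a))$. This density lies in $[\frac13,3]$ and is $C$-Lipschitz in $z$. Therefore $q_w$ is $C$-Lipschitz on $I\times[0,1]$. It is also continuous in $w$ in the sup norm.

Let $h_1=2i$ on $[i/N,(i+1)/N-N^{-2}]$ for $0\le i<N$. Let $\dec(2i+y)=(i/N,y)$ for $0\le i<N$ and $y\in[0,1]$. Extend both functions linearly across the gaps and constantly on the two remaining half-lines. Then $h_1$ is $2N^2$-Lipschitz and $\dec:\R\to I$ is $2$-Lipschitz. Set
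\[
h_2(v)=N^2q_w\bigl(\dec(v),\tau(N^2v)\bigr),\qquad h_3(v)=N^2\tau(v/N).
\]
The claims about Lipschitz constants, continuity and range follow directly.

Write $Z=(x,y)$, $\tilde Z=(\lfloor Nx\rfloor/N,y)$ and $A=q_w(\tilde Z,\tau(N^2y))$. With probability $1-1/N$, the coordinate $x$ lies in one of the intervals used to define $h_1$. In that case $\dec(y')=\tilde Z$ and $\tau(N^2y')=\tau(N^2y)$, so
\[
x'=x+N^2A,\qquad y''=y'+N^2\tau(NA+x/N).
\]
Thus $\Psi_w(Z)/N^2=\Gamma(A)+O(1/N)$ on this event.

The function $\Phi(z,z')=\phi_\alpha(z)\phi_\beta(z')$ is bounded by $B^2$ and is $B^2$-Lipschitz in each argument. Writing $\simeq$ for equality up to $O(B^2/N)$, we obtain
\begin{align*}
\E\,\Phi\bigl(Z,\pi(\Psi_w(Z)/N^2)\bigr)
&\simeq\E\,\Phi(\tilde Z,\Gamma(A))
\simeq\E\int_0^1\Phi\bigl(\tilde Z,\Gamma(q_w(\tilde Z,u))\bigr)\,du\\
&\simeq\E\int_0^1(\Phi k_w)(\tilde Z,\Gamma(a))\,da
\simeq\int_I\int_I\Phi k_w=w_{\alpha\beta}.
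\end{align*}
The second step is \eqref{eq:avg} in the variable $y$, with $j=N^2$ and $\Lambda=CB^2N$. The third uses the definition of $q_w$. The fourth uses \eqref{eq:avg} with $j=N$, together with $|\tilde Z-Z|\le1/N$.
\end{proof}

We now add noise. Let $t_*=3+4(\log K)/L$. On $[0,t_*]$, let a diagonal matrix $D(t)$ pass through the values
\[
\diag(K^4,K^4),\ \ \diag(K^5,K^4),\ \ \diag(K^4,K^5),\ \ \diag(K^5,K^4),\ \ \diag(K^4,K^4).
\]
Each transition takes time $(\log K)/L$, with $\log D$ linear in time. At each of the three middle values, $D$ pauses for unit time. During the three pauses let $b_w(u,t)$ equal, in order,
\[
(0,h_1(u_1)),\qquad(h_2(u_2),0),\qquad(0,h_3(u_1)),
\]
and let $b_w=0$ at other times. The flow of $b_w$ over $[0,t_*]$ is $\Psi_w$. Consider
\begin{equation}\label{eq:U}
dU_t=b_w(U_t,t)\,dt+\sqrt2\,D(t)^{-1}dW_t .
\end{equation}
Put $S=N^2+2N+2$ and $J(u)=(u+(1,1))/S$.

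\begin{lemma}[Exact Cancellation]\label{lem:exact}
There is $w\in\mathcal W$ for which the following hold.
\begin{enumerate}
\item[(i)] From any starting point in $I$, we have $J(U_{t_*})\in I$ with probability at least $1-4e^{-K/1024}$.
\item[(ii)] If $U_0$ is uniform on $I$, then for all polynomials $P,P'$ of degree at most $m$ in each variable,
\[
\E\bigl[P(U_0)\,P'(\pi J(U_{t_*}))\bigr]=\int_IP\int_IP'.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Each coordinate of $M_t=\sqrt2\int_0^tD^{-1}dW$ is a Gaussian martingale of variance at most $2t_*K^{-8}\le2K^{-7}$. Hence $\sup_t|M_t|_\infty\le K^{-3}/16$ outside an event of probability at most $4e^{-K/1024}$.

Suppose that $\sup_t|M_t|_\infty\le\xi:=K^{-3}/8$. Let $a_j$ be the sup-norm distance between $U-M$ and the noiseless trajectory after the $j$th shear, with $a_0=0$. During a shear, the coordinate of $U-M$ on which $h_j$ depends is constant. Since $h_j$ is $K$-Lipschitz, $a_j\le a_{j-1}+K(a_{j-1}+\xi)$. Therefore
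\begin{equation}\label{eq:stable}
|U_{t_*}-\Psi_w(U_0)|_\infty\le a_3+\xi\le(1+K)^3\xi\le1 .
\end{equation}
For $U_0\in I$ this gives $J(U_{t_*})\in I$ and $J(U_{t_*})=\Psi_w(U_0)/N^2+O(1/N)$. In particular, (i) holds for every $w$.

For $U_0$ uniform on $I$ and $\beta\ne0$, define
\[
F(w)_{\alpha\beta}=\E\bigl[\phi_\alpha(U_0)\phi_\beta(\pi J(U_{t_*}))\bigr].
\]
The map $F$ is continuous, by Gr\"onwall's inequality and the continuity of $w\mapsto b_w$ in the sup norm. Lemma~\ref{lem:shear} and \eqref{eq:stable} give
\[
|F(w)_{\alpha\beta}-w_{\alpha\beta}|\le CB^2/N+8B^2e^{-K/1024}\le1/(2B^4).
\]
So $w\mapsto w-F(w)$ maps $\mathcal W$ continuously into itself. By Brouwer's theorem it has a fixed point, and there $F(w)=0$. This is (ii) for $P=\phi_\alpha$ and $P'=\phi_\beta$ with $\beta\ne0$. The case $\beta=0$ is trivial, and bilinearity gives the rest.
\end{proof}

\begin{proposition}[Forgetting in the Plane]\label{prop:plane}
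Let $T_n=3000(\log n)/L$. There is an $L$-Lipschitz drift on $\R^2\times[0,T_n]$, with $|f(0,t)|\le1$, such that for every starting point $x\in[-n,n]^2$,
\[
\boxed{\TV(p_{T_n},\gamma)\le e^{-n}.}
\]
\end{proposition}

\begin{proof}
For $\lambda\ge1$, a \emph{contraction by $\lambda$} is the following operation. Run the drift $-Lx$ for time $(\log\lambda)/L$, which produces noise of variance $(1-\lambda^{-2})/L<1$. Then run the zero drift, for time at most $\frac12$, until this variance equals $1$. The net effect is $x\mapsto x/\lambda+G$.

\medskip\noindent\emph{Stage 1: smoothing and expansion.}
Contract by $n$, then run the drift $+Lx$ for time $\log(K^4/n)/L$. The state becomes $(K^4/n)(x/n+\sigma G)$, where $\sigma^2\in[1,2]$.

\medskip\noindent\emph{Stage 2: shearing.}
Restart the clock and take $w$ from Lemma~\ref{lem:exact}. Let $\bar u(t)$ be the noiseless trajectory of $b_w$ from $z_0=(\frac12,\frac12)$. Use the drift
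\[
f(y,t)=\dot DD^{-1}y+D\bigl[b_w(D^{-1}y+\bar u,t)-b_w(\bar u,t)\bigr].
\]
It vanishes at $y=0$. During a transition only the first term is present, and it is $L$-Lipschitz. During a pause only the second is present, and its Lipschitz constant is at most $CN^4/K\le1$. The process $U=D^{-1}X+\bar u$ solves \eqref{eq:U} with
\[
U_0=z_1+\sigma G/n,\qquad z_1=z_0+x/n^2 .
\]

We have $\Pb(U_0\notin I)\le4\exp(-(n/2-1)^2/4)\le e^{-2n}$. The density of $U_0$ is $\frac{n^2}{2\pi\sigma^2}e^{-v}$, where $v=n^2|z-z_1|^2/(2\sigma^2)$ is at most $n^2/2$ on $I$. Replace $e^{-v}$ by its Taylor polynomial of degree $4n^2-1$. The remainder is at most
\[
(n^2/2)^{4n^2}/(4n^2)!\le(e/8)^{4n^2}.
\]
So on $I$ the density is uniformly within $e^{-2n}$ of a polynomial $P_x$ of degree at most $m$.

Let $\Pb_z$ denote the law of \eqref{eq:U} started at $z$, and define a signed measure on $I$ by
\[
\nu_x(A)=\int_IP_x(z)\,\Pb_z\bigl(\pi J(U_{t_*})\in A\bigr)\,dz-|A|\int_IP_x .
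\]
Its norm is at most $4$. By Lemma~\ref{lem:exact}(ii), it annihilates all polynomials of degree at most $m$. By Lemma~\ref{lem:exact}(i) and the estimates above,
\begin{equation}\label{eq:decomp}
\operatorname{Law}(J(U_{t_*}))=\operatorname{Unif}(I)+\nu_x+\bigl(\text{a signed measure of norm }O(e^{-2n})\bigr).
\end{equation}

\medskip\noindent\emph{Stage 3: contraction.}
The state is now $K^4S\,(J(U_{t_*})-\bar z)$, where $\bar z=J(\bar u(t_*))\in I$. Contract by $nK^4S$ to obtain $(J(U_{t_*})-\bar z)/n+G$.

The density of $y+G$ with respect to $\gamma$ has the Hermite expansion $\sum_\alpha y^\alpha\mathrm{He}_\alpha/\alpha!$. For $|y|\le1$, the terms of total degree above $m$ have squared $L^2(\gamma)$ norm
\[
\sum_{j>m}|y|^{2j}/j!\le2/(m+1)!.
\]
Put $y=(z-\bar z)/n$ and integrate against $\nu_x(dz)$. The terms of degree at most $m$ vanish. Hence the image of $\nu_x$ under this stage has norm at most $4\sqrt{2/(m+1)!}\le e^{-2n}$.

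By \eqref{eq:decomp}, the law of the state is within total variation $e^{-n}$ of the law of $Y+G$, where $Y$ is uniform on $(I-\bar z)/n$. The law of $Y$ does not depend on $x$, and $|Y|\le\sqrt2/n$.

\medskip\noindent\emph{Stage 4: reaching the prior.}
For $t\in[0,1]$, let $r_t$ be the density of $(1-t)Y+G$, and let $\bar Y_t(y)=\E[Y\mid(1-t)Y+G=y]$. Direct differentiation gives
\[
\partial_tr_t=\dv(r_t\bar Y_t),\qquad\nabla\log r_t(y)=-y+(1-t)\bar Y_t(y).
\]
Thus $\partial_tr_t=-\dv(fr_t)+\Delta r_t$ for the drift $f(y,t)=-y-t\bar Y_t(y)$.

The matrix $\nabla\bar Y_t$ is $1-t$ times a conditional covariance of $Y$, so its norm is at most $2/n^2$. Hence $f$ has Lipschitz constant at most $1+2/n^2\le L$, and $|f(0,t)|\le1$. By uniqueness for the Fokker--Planck equation with Lipschitz drift, this stage sends $r_0$ exactly to $r_1=\gamma$. It cannot increase total variation.

\medskip
The four stages take time at most $5+13(\log K)/L$. This is at most $T_n$ because $\log K=210\log n+O(1)$. Fill the remaining time with the OU drift, which preserves $\gamma$.
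\end{proof}

\begin{proposition}[Relative Entropy in Every Dimension]\label{prop:upper}
Let $c=10^{-4}$, $d\ge2$ and $T\ge T_0(L)$. There is $f\in\mathcal F_L$ such that, for every probability measure $\mu$ on $\R^d$,
\[
\boxed{\KL(p_T\|\gamma)\le d\exp(-e^{cLT})+e^{CLT}\sum_{i=1}^d\int_{\{|x_i|>e^{cLT}\}}x_i^2\,\mu(dx).}
\]
\end{proposition}

\begin{remark}
The sum vanishes for data in a cube of side $2e^{cLT}$. The whole bound is doubly exponentially small whenever $\mu$ has an exponential moment, as in both examples of \cite{Truong}.
\end{remark}

\begin{proof}
Take $n=\lfloor e^{LT/6000}\rfloor$, so that $2T_n\le T$ and $n\ge e^{cLT}$. Split the coordinates into pairs and at most one triple. On each pair apply Proposition~\ref{prop:plane}. On the triple, apply it to the first two coordinates during $[0,T_n]$ and to the last two during $[T_n,2T_n]$. Every idle coordinate follows the OU drift. The resulting drift belongs to $\mathcal F_L$.

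Consider one block started at a point $x$, and let $p$ be its terminal density. If $|x|_\infty\le n$, then $\TV(p,\gamma)\le3e^{-n}$. This is immediate for a pair. For the triple, the law at time $T_n$ is within $e^{-n}$ of $\gamma\otimes\mathcal N(a,v)$, with $|a|\le n/2$ and $v\le1$. Under this product law, the last two coordinates are independent of the first and lie in $[-n,n]^2$ with probability at least $1-e^{-n}$. The second application of Proposition~\ref{prop:plane} then gives the claim.

For arbitrary $x$, the block is Gaussian at the end of the first contraction, with variance at least $\frac12$ in every direction. So \eqref{eq:basic} gives
\[
p\le e^{3LT},\qquad \Bigl(\int|y|^4p(y)\,dy\Bigr)^{1/2}\le e^{CLT}(1+|x|^2).
\]
The quantity $p\log(p/\gamma)-p+\gamma$ is at most $\gamma-p$ where $p\le\gamma$, and at most $(p-\gamma)\log(p/\gamma)$ elsewhere. By Cauchy--Schwarz,
\[
\KL(p\|\gamma)\le\TV(p,\gamma)+\Bigl(\TV(p,\gamma)\int p\log_+^2\frac p\gamma\Bigr)^{1/2}
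\le e^{CLT}(1+|x|^2)\TV(p,\gamma)^{1/2}.
\]
If $|x|_\infty\le n$, this is at most $e^{-n/3}\le\exp(-e^{cLT})$. Otherwise, after enlarging $C$, it is at most $e^{CLT}\sum_ix_i^2\mathbf 1\{|x_i|>n\}$.

From a deterministic starting point the blocks are independent, so their divergences add. Convexity of relative entropy extends the bound to every $\mu$.
\end{proof}

\section{From Backward Uniqueness to Irreducible Error}

In this section, constants may depend on $d$, $L$ and the two data distributions being compared. They do not depend on $f$, $g$ or $T$.

\begin{lemma}[Quantitative Backward Uniqueness]\label{lem:bu}
Let $\mu\ne\mu'$ have Schwartz densities. Let $p_t,p_t'$ be their forward densities under the same $f\in\mathcal F_L$. For $g\equiv\sqrt2$,
\[
\boxed{\|p_T-p_T'\|_2^2\ge\exp(-Ce^{2LT}).}
\]
For a general schedule,
\[
\|p_T-p_T'\|_2^2\ge\exp\Bigl(-Ce^{(2d+2)LT}\Bigl(1+\int_0^Tg^2\Bigr)\Bigr).
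\]
\end{lemma}

\begin{proof}
We may assume that $f$ and all its spatial derivatives are bounded. Indeed, precompose $f$ with the projection onto the ball of radius $j$ and mollify at scale $1/j$. This preserves the Lipschitz bound, which is all that the estimates below depend on. As $j\to\infty$, the terminal densities converge in $L^1$ by \eqref{eq:girsanov}, and hence in $L^2$ by \eqref{eq:basic}.

For such drifts, $\rho=p_t-p_t'$ is absolutely continuous in time with values in every Sobolev space. It solves $\partial_t\rho=-\dv(f\rho)+\frac12g^2\Delta\rho$. Put
\[
u=(1-\Delta)^{-1}\rho,\qquad H=\int\rho u=\|u\|_{H^1}^2,\qquad Q=\|\rho\|_2^2/H\ge1,\qquad\zeta=\rho-Qu .
\]
We work on the maximal interval where $H>0$. The bounds below show that it is all of $[0,T]$.

For a smooth bounded $L$-Lipschitz field $v$, integration by parts gives
\begin{equation}\label{eq:ibp}
\begin{aligned}
2\int\rho\,v\cdot\nabla\rho&=-\int(\dv v)\rho^2,\\
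2\int\rho\,v\cdot\nabla u&=2\int\nabla u\cdot(\nabla v)\nabla u-\int(\dv v)(|\nabla u|^2+u^2).
\end{aligned}
\end{equation}
The equation for $\rho$ gives
\[
\dot H=2\int\rho f\cdot\nabla u-g^2(Q-1)H,\qquad
\frac d{dt}\|\rho\|_2^2=2\int\rho f\cdot\nabla\rho-g^2\|\nabla\rho\|_2^2 .
\]
Since $\|\zeta\|_{H^1}^2=\|\rho\|_{H^1}^2-Q^2H$, it follows that
\begin{equation}\label{eq:HQ}
\dot H/H\ge-(d+2)L-g^2Q,\qquad
H\dot Q=2\int\rho f\cdot\nabla\zeta-g^2\|\zeta\|_{H^1}^2 .
\end{equation}
Using \eqref{eq:ibp} with $v=f$, we get $\dot Q\le(2d+2)LQ$. Integrating the first inequality in \eqref{eq:HQ} and using $\|\rho\|_2^2\ge H$ proves the bound for general schedules.

Now let $g^2=2$. At a fixed time, let $v$ be the mollification of $f$ by a kernel supported in the ball of radius $\ell$, and put $a=\dv v$. Then $|f-v|\le L\ell$, $|a|\le dL$ and $|\nabla a|\le C/\ell$. From $Qu=\rho-\zeta$ and $u-\Delta u=\rho$,
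\[
Q\int a(|\nabla u|^2+u^2)=\int a\rho^2-\int\rho\,\nabla a\cdot\nabla u-\int a(\nabla u\cdot\nabla\zeta+u\zeta).
\]
When we substitute this into \eqref{eq:ibp}, the terms $\int a\rho^2$ cancel:
\begin{align*}
2\int\rho\,v\cdot\nabla\zeta
&=-2Q\int\nabla u\cdot(\nabla v)\nabla u-\int\rho\,\nabla a\cdot\nabla u-\int a(\nabla u\cdot\nabla\zeta+u\zeta)\\
&\le2LQH+C\ell^{-1}\sqrt Q\,H+dL\sqrt H\,\|\zeta\|_{H^1}.
\end{align*}
The remaining part satisfies $2\int\rho(f-v)\cdot\nabla\zeta\le2L\ell\sqrt{QH}\,\|\zeta\|_{H^1}$. Insert both bounds into \eqref{eq:HQ} and maximize over $\|\zeta\|_{H^1}$. This gives
\[
\dot Q\le2LQ+C\ell^{-1}\sqrt Q+\tfrac18\bigl(dL+2L\ell\sqrt Q\bigr)^2 .
\]
The choice $\ell=Q^{-1/6}$ yields $\dot Q\le2LQ+CQ^{2/3}$. Equivalently, $\frac d{dt}Q^{1/3}\le\frac{2L}3Q^{1/3}+C$. Hence $Q(t)\le Ce^{2Lt}$, and \eqref{eq:HQ} gives $H(T)\ge\exp(-Ce^{2LT})$.
\end{proof}

The next lemma limits how much noise the drift can remove. For a density $p$, let
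\[
\mathsf N(p)=\frac1{2\pi e}\exp\Bigl(-\frac2d\int p\log p\Bigr)
\]
be its entropy power.

\begin{lemma}[Entropy Power]\label{lem:epi}
Let $\mu$ have a bounded, compactly supported density. For $f\in\mathcal F_L$ and a general schedule,
\begin{gather*}
\mathsf N(p_T)\ge e^{-2LT}\mathsf N(\mu)+\int_0^Tg^2(t)e^{-2L(T-t)}dt,\\
\KL(p_T\|\gamma)\ge\tfrac d2\bigl(\mathsf N(p_T)-1-\log\mathsf N(p_T)\bigr).
\end{gather*}
\end{lemma}

\begin{proof}
On a grid of mesh $\eta$, alternate the deterministic flow of $f$ with the addition of the noise increment. A flow step has Jacobian at least $e^{-dL\eta}$, so it multiplies $\mathsf N$ by at least $e^{-2L\eta}$. The entropy power inequality \cite{CT} states that $\mathsf N$ is superadditive under convolution. A noise step therefore adds at least its variance to $\mathsf N$.

As $\eta\to0$, the scheme converges to $X_T$ in $L^2$ by Gr\"onwall's inequality. Entropy is upper semicontinuous under this convergence, because second moments converge and $\KL(\cdot\|\gamma)$ is lower semicontinuous. This proves the first bound.

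The second follows from the identity $\KL(p_T\|\gamma)=\frac12\E|X_T|^2-\frac d2-\frac d2\log\mathsf N(p_T)$ and the maximum entropy inequality $\E|X_T|^2\ge d\,\mathsf N(p_T)$.
\end{proof}

\begin{proposition}[Error of the Exact-Score Sampler]\label{prop:output}
Let $L\ge1$ and $T\ge1$. Let $\mu\ne\mu'$ in $\mathcal D$ have smooth densities on $\R^d$ with $\frac12\le d\mu'/d\mu\le2$. For every $f\in\mathcal F_L$,
\[
\boxed{\max\bigl\{\KL(\mu\|\hat\mu),\KL(\mu'\|\hat\mu')\bigr\}\ge\exp(-Ce^{5LT}).}
\]
\end{proposition}

\begin{remark}
This does not follow from a lower bound on the mismatch, since data processing goes in the other direction.
\end{remark}

\begin{proof}
Write $p=p_T$ and $p'=p_T'$. Under the forward process started from $\mu$, we have $\E[(d\mu'/d\mu)(X_0)\mid X_T=y]=p'(y)/p(y)$. Therefore
\[
\int\Bigl(\frac{p'}p-1\Bigr)d\gamma=\int\frac{d\mu'}{d\mu}\,d(\hat\mu-\mu)\le2\TV(\mu,\hat\mu).
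\]
Adding the same inequality with $\mu$ and $\mu'$ exchanged gives
\begin{equation}\label{eq:two}
\int\frac{(p-p')^2}{pp'}\,d\gamma\le2\TV(\mu,\hat\mu)+2\TV(\mu',\hat\mu').
\end{equation}

Let $R^2=C_1Te^{4LT}$, with $C_1$ a large constant. By \eqref{eq:basic} and the Gaussian maximal inequality, both densities are bounded by $Ce^{dLT}$, and both give $\{|y|>R\}$ mass at most $2d\exp(-C_1e^{2LT}/(16d))$. For large $C_1$, Lemma~\ref{lem:bu} then yields
\[
\int_{|y|\le R}(p-p')^2\ge\tfrac12\exp(-Ce^{2LT}).
\]
On this ball $\gamma\ge\exp(-Ce^{5LT})$. So the left side of \eqref{eq:two} is at least $\exp(-Ce^{5LT})$. Pinsker's inequality finishes the proof.
\end{proof}

\section{From Exponential to Doubly Exponential Prior Mismatch}

\begin{theorem}[Optimal Decay of the Prior Mismatch]\label{thm:main}
Let $c=10^{-4}$. There are constants $T_0=T_0(L)$ and $C=C(d,L)$ such that the following hold.
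\begin{enumerate}
\item[(a)] If $d\ge2$, $L>1$ and $T\ge T_0$, then
\[
\boxed{\exp(-Ce^{2LT})\le\delta^*(T)\le d\exp(-e^{cLT})}
\]
and
\[
\boxed{\exp(-Ce^{5LT})\le\err^*(T)\le d\exp(-e^{cLT}).}
\]
The lower bound on $\delta^*$ holds for all $T>0$.
\item[(b)] If $d=1$, or if only drifts affine in $x$ are allowed, then $\delta^*(T)\ge\frac92e^{-2LT}$. If $L\le1$, then $\delta^*(T)\ge\frac d8e^{-4T}$.
\item[(c)] If the infimum defining $\delta^*(T)$ is also taken over all general schedules, it is still at least $\exp(-Ce^{(2d+4)LT})$.
\end{enumerate}
\end{theorem}

\begin{remark}[Interpretation and Comparison with Existing Work]
Superexponential decay is possible if and only if $d\ge2$ and $L>1$. In that case the least horizon with mismatch at most $\delta$ lies between
\[
\Bigl(\frac1{2L}-o(1)\Bigr)\log\log\frac1\delta
\qquad\text{and}\qquad
\Bigl(\frac1{cL}+o(1)\Bigr)\log\log\frac1\delta .
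\]
The OU process is essentially optimal in the radius of the data \cite{BM}. Among time-dependent Lipschitz drifts, its horizon is exponentially longer than necessary as a function of the accuracy. Very little nonlinearity is needed for this gain. At each time, our drift differs from a diagonal linear one by a field with Lipschitz constant at most $e^{-cLT}$.
\end{remark}

\begin{proof}
The upper bounds in (a) follow from Proposition~\ref{prop:upper} and $\err^*\le\delta^*$.

Fix $\mu,\mu'$ as in Proposition~\ref{prop:output}, depending only on $d$. That proposition gives the lower bound on $\err^*$. Let $\delta$ be the larger of the two mismatches under a given drift and schedule. By \eqref{eq:basic}, the triangle inequality and Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
\|p_T-p_T'\|_2^2\le Ce^{dLT}\TV(p_T,p_T')\le Ce^{dLT}\sqrt{2\delta}.
\end{equation}
Lemma~\ref{lem:bu} now completes (a).

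For (c) we may assume $\delta\le1$. The second bound of Lemma~\ref{lem:epi} gives $\mathsf N(p_T)\le5$, and the first then gives $\int_0^Tg^2\le5e^{2LT}$. Combine this with \eqref{eq:pinsker} and the general-schedule bound of Lemma~\ref{lem:bu}.

For (b), start two solutions at $\pm(3,0,\dots,0)$ and drive them with the same Brownian path. At time $T$ their difference has length at least $6e^{-LT}$. It has a fixed sign if $d=1$, and it is deterministic if $f$ is affine. In either case one of the terminal means has length at least $3e^{-LT}$. The bound follows from $\KL(p_T\|\gamma)\ge\frac12|\E X_T|^2$.

Finally, let $L\le1$ and let $\mu$ be uniform on $[-3,3]^d$, so that $\mathsf N(\mu)=36/(2\pi e)>2$. Lemma~\ref{lem:epi} with Lipschitz constant $1$ gives $\mathsf N(p_T)\ge1+e^{-2T}$. The function $v-\log(1+v)$ is increasing for $v\ge0$ and is at least $v^2/4$ on $[0,1]$. Hence $\KL(p_T\|\gamma)\ge\frac d8e^{-4T}$.
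\end{proof}

We can now return to the guarantee of \cite{Truong}.

\begin{corollary}\label{cor:net}
Let $d\ge2$, $L>1$ and $T\ge T_0$, and use the drift of Proposition~\ref{prop:upper}. Let $\mu\in\mathcal D$ have a bounded density. Every Lipschitz network with $\int_0^T\E_{p_t}|s_\theta-s|^2dt\le\varepsilon$ satisfies
\[
\KL(\mu\|\mu_\theta)\le d\exp(-e^{cLT})+\varepsilon .
\]
\end{corollary}

\begin{proof}
Haussmann and Pardoux \cite{HP} show that, for a Lipschitz drift of linear growth and a square-integrable initial density, the reversed process $(X_{T-t})_{t<T}$ is a weak solution with drift $-f+2s$. Apply \eqref{eq:girsanov} with $b'=-f+2s_\theta$, then data processing and Proposition~\ref{prop:upper}.
\end{proof}

This proof uses neither the Lipschitz condition on the true score nor the Novikov condition of \cite{Truong}. We do not claim that they hold for our process.

\section{Extensions and Future Directions}

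\subsection{Gradient Drifts}

The same rate is achieved by Langevin dynamics in a time-dependent potential with bounded Hessian.

\begin{proposition}
Proposition~\ref{prop:upper} holds, with $c/2$ in place of $c$, for a drift $f\in\mathcal F_L$ that is a gradient field at every time.
\end{proposition}

\begin{proof}
Outside the three shears, the drift is already a gradient. It is diagonal and linear except in Stage~4, where $\bar Y_t=(y+\nabla\log r_t)/(1-t)$ for $t<1$ and $\bar Y_1$ is constant.

Replace $K^5$ by $K^8$ in the values of $D$, so that each transition takes four times as long. Consider a shear $b_w(u)=(0,h(u_1))$, for which now $D=\diag(K^8,K^4)$. The other orientation is symmetric. Let $\tilde h$ be the mollification of $h$ at scale $K^{-5}$. Then
\[
0\le\tilde h\le N^2,\qquad|\tilde h-h|\le K^{-4},\qquad|\tilde h'|\le K,\qquad|\tilde h''|\le CK^6 .
\]
Choose a smooth $\chi$ with $\chi(v)=v$ for $|v|\le K$, and with $|\chi|\le2K$, $|\chi'|\le1$ and $|\chi''|\le C/K$. Replace $b_w$, including in the definition of $\bar u$, by
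\[
\tilde b_w(u)=\bigl(K^{-8}\tilde h'(u_1)\chi(u_2),\ \tilde h(u_1)\chi'(u_2)\bigr).
\]
With $u=D^{-1}y+\bar u$, the field $D\tilde b_w(u)$ is the gradient in $y$ of $K^8\tilde h(u_1)\chi(u_2)$. The Hessian entries are $K^{-8}\tilde h''\chi$, $K^{-4}\tilde h'\chi'$ and $\tilde h\chi''$, all of size $O(N^2/K)$. So the Stage~2 drift is an $L$-Lipschitz gradient field.

Suppose that $U_0\in I$ and $\sup_t|M_t|_\infty\le K^{-3}/16$, which includes the noiseless case. Then $|U_t|_\infty\le2+3N^2\le K$ throughout, and so $|\tilde b_w-b_w|_\infty\le K^{-4}$ along the path. The time integral of this difference is at most $3K^{-4}\le K^{-3}/16$. Absorbing it into $M$, we see that \eqref{eq:stable} still holds. Continuity in $w$ is preserved, so Lemma~\ref{lem:exact} and the rest of Section~\ref{sec:upper} go through. The four stages now take time at most $5+25(\log K)/L\le2T_n$, which accounts for halving $c$.
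\end{proof}

\subsection{The Constant in the Exponent}
Theorem~\ref{thm:main} places all limit points of $\log\log(1/\delta^*(T))/(LT)$ in $[10^{-4},2]$. We have not optimized the lower constant, and we do not know whether the limit exists.

\subsection{Score Regularity and Discretization}
The construction identifies the limit of the continuous-time guarantee and is not proposed as a practical noising scheme. The threshold $T_0$ is large, and the parameter $w$ comes from an existence theorem. We give no bound on the size of the score network or on the number of discretization steps. It would be useful to know the optimal mismatch when the Lipschitz constant of the score is also bounded independently of $T$, or when the drift may not depend on time.

\end{document}
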